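# Molecular Individualism from First Principles: Exact Thermodynamics of Long Bead–Spring Chains in Strong Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical polymers in the same elongational flow unfold at very different times. Learned Onsager models attribute this to folded saddle states in a landscape with three coordinates. Here we derive that picture for free-draining chains of $N$ beads with convex, finitely extensible springs and no excluded volume, started in equilibrium. We let $N\to\infty$ with $(\log N)/\mathrm{Wi}$ tending to a finite limit, where $\mathrm{Wi}$ is the Weissenberg number. After a strain $\frac12\log N$, the chain converges in law to a deterministic Onsager gradient flow with an explicit Gaussian seed. The limiting chain becomes a zigzag in finite time. For every $k\ge1$, the probability that it has $k$ folds after a further strain $t$ is of exact order $e^{-kt/2}$. Hence, in this limit, the unfolding time has tail exponent $\frac12$, and the slowest chains are typically hairpins. Extension, end-to-end distance and foldedness determine all later extensions, outside an event of probability $O(e^{-3t/2})$.

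---

A macroscopic law is best understood when it can be derived from the motion of the constituents. Far from equilibrium, such laws are more often postulated or fitted. Polymer stretching is a well-known case. Identical DNA molecules in the same flow pass through different shapes and unfold at very different times [1], an effect that de Gennes named *molecular individualism* [2].

Chen et al. [3] studied this effect by learning an Onsager-type equation from simulated chains with 900 degrees of freedom. Three variables were enough: the extension, and two learned coordinates correlated with end-to-end distance and foldedness. The learned landscape has two stretched minima and two folded saddles, and slow chains linger near a saddle. The reduction theorem of [3] assumes that a few coordinates reconstruct the configuration, so it does not explain these findings. Which macroscopic law do the microscopic equations imply? Why do so few coordinates suffice? How rare are the slow chains?

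In this paper, we answer these questions for long bead–spring chains in strong flow. The macroscopic law is an exact Onsager principle. Its effective dimension is random and decreases in time, and we determine the decay rate of the probability of each dimension.

The closest earlier work is the kink dynamics of Larson [4] and Hinch [5]. They assumed that the chain is already a zigzag, derived the motion of its folds, and studied it by simulation and scaling arguments. Equation (5) below, and with it the escape rate of an isolated hairpin, is due to them. Brownian dynamics simulations reproduce individualism [6]. Recent work has made the learned models identifiable [7] and reported a hidden phase transition in polymer stretching [8].

To our knowledge, two steps are new. First, we derive a macroscopic law from the thermal chain, covering the whole passage from coil to zigzag. Second, we determine the probability of each folded state. This does not follow from linearizing at the saddles, because the dynamics collapses an infinite-dimensional measure onto finite-dimensional sets and could concentrate it there. Our proofs borrow the idea of a Gaussian seed from the theory of escape from unstable equilibria [9], entropy estimates from hydrodynamic limits [10], and the positivity of Karlin–McGregor determinants [11].

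## Results

We measure time in units of the inverse strain rate, and length in units of the maximal bond length. The beads $r_1,\dots,r_N\in\mathbb R^3$ have bonds $q_i=r_{i+1}-r_i$ and obey

$$dr_i=\big[Ar_i+\kappa(F_i-F_{i-1})\big]dt+\sqrt{2\kappa}\,dB_i,\qquad A=\mathrm{diag}(1,-1,0). \tag{1}$$

Here $F_i=\nabla U(q_i)$, $F_0=F_N=0$, and the $B_i$ are independent Brownian motions. The centre of mass decouples, and we subtract it.

**Assumption 1.** The potential $U$ is radial, convex and $C^2$ on the open unit ball, and its radial profile satisfies $\int_0^1e^{U(\rho)}d\rho=\infty$. The initial law is the equilibrium measure $\mu\propto\prod_ie^{-U(q_i)}dq_i$.

This covers FENE springs $U=-\frac b2\log(1-|q|^2)$ with $b\ge2$, and the Marko–Siggia springs used for DNA. Let $\sigma^2$ be the equilibrium variance of one component of a bond. The Weissenberg number, and the regime we study, are

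$$\mathrm{Wi}=\frac{\sigma^2N^2}{\pi^2\kappa},\qquad \frac{\log N}{2\,\mathrm{Wi}}\longrightarrow\theta\in[0,\infty)\quad\text{as }N\to\infty. \tag{2}$$

**The macroscopic law.** Let $s\in[0,1]$ label the chain, and put

$$X^N(t,s)=N^{-1}r_{\lceil Ns\rceil}\big(\tfrac12\log N+t\big).$$

We freeze $X^N$ before the flow starts. By Theorem 3, it converges in law to $(x,0,0)$, where $x(t,\cdot)$ has mean zero and slope in $[-1,1]$.

A *segment* of $x$ is a maximal open interval on which $x'\equiv1$ or $x'\equiv-1$. Let $M(x)$ be the orthogonal projection in $L^2(0,1)$ that averages a function over each segment and leaves it unchanged elsewhere. The limit obeys

$$\dot x=-M(x)\nabla V(x),\qquad V(x)=-\tfrac12\|x\|^2. \tag{3}$$

Thus slack parts follow the flow, while each segment moves with the velocity at its midpoint. All randomness enters through the seed

$$\lim_{t\to-\infty}e^{-t}x(t)=Y_\theta:=\sum_{j\ge1}\frac{\sigma e^{-\theta j^2}}{j\pi}\,\xi_je_j,\qquad e_j(s)=\sqrt2\cos j\pi s, \tag{4}$$

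where the $\xi_j$ are independent standard Gaussians. The spring law matters only through $\sigma$.

**Energy landscape.** A *zigzag* consists of finitely many segments, with nodes $0=s_0<s_1<\dots<s_{n+1}=1$ and lengths $\ell_j=s_j-s_{j-1}$. The interior nodes are its *folds*. We write $n(x)$ for their number, and set $n(x)=\infty$ if $x$ is not a zigzag. On zigzags, Eq. (3) becomes

$$\dot s_j=\tfrac14(2s_j-s_{j-1}-s_{j+1}). \tag{5}$$

A segment that reaches length zero is deleted, and neighbours of equal slope merge.

The nonzero equilibria are the zigzags $\pm z_k$ with $k$ equally spaced folds (Theorem 1). For $k$ folds, the matrix $L_k=\frac14\mathrm{tridiag}(-1,2,-1)$ of Eq. (5) is positive definite with trace $k/2$. For hairpins ($k=1$), direct calculation in the coordinate $R=x(1)-x(0)$ gives

$$V=-\frac1{96}-\frac{R^2}{16}+\frac{R^4}{32},\qquad \dot R=-\frac4{1-R^2}V'(R)=\frac R2 .$$

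The stretched states $\pm z_0$ and the symmetric hairpins $\pm z_1$ correspond to the minima and saddles learned in [3].

**Statistics of unfolding.** Our main result (Theorem 2) is that, for every $k\ge1$,

$$\mathbb P\big(n(x(t))=k\big)\asymp\mathbb P\big(n(x(t))\ge k\big)\asymp e^{-kt/2},\qquad t\ge1. \tag{6}$$

Here $\asymp$ means that the ratio stays between positive constants independent of $t$.

Let $E(x)=\max x-\min x$ be the extension, and let $\tau_a$ be the first time it reaches a level $a\in(\frac12,1)$. By Theorem 1(d), the chain is straight within a bounded time after $\tau_a$. Therefore

$$\mathbb P(\tau_a>t)\asymp e^{-t/2},\qquad \mathbb P\big(x(t)\text{ is a hairpin}\mid\tau_a>t\big)=1-O(e^{-t/2}).$$

**Explaining the closure coordinates.** The signed foldedness of [3] is $S=x(0)+x(1)$. By Theorem 1(e), the triple $(E,R,S)$ identifies a zigzag with at most two folds, up to the relabelling $s\mapsto1-s$. Relabelling commutes with the dynamics and preserves $E$. Hence, outside an event of probability $O(e^{-3t/2})$, every later extension is a fixed function of these three coordinates at time $t$. More generally, $d$ linear coordinates determine the entire future outside an event of probability $O(e^{-dt/2})$.

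## Discussion

In this model, the low-dimensional description is produced by finite extensibility. Taut segments absorb the degrees of freedom around them in finite time. The unfolding times differ because the flow amplifies the initial thermal fluctuation, after relaxation has damped its $j$th mode by $e^{-\theta j^2}$. The exponents $k/2$ contain no adjustable parameter, so they can be tested against simulations and single-molecule data.

The results have several limitations. The simulations of [3] use rigid rods and excluded volume, which Assumption 1 does not cover. We also omit hydrodynamic interactions and the regime $\mathrm{Wi}\ll\log N$. The limit $N\to\infty$ is taken before $t\to\infty$, and we do not identify the prefactors in Eq. (6).

## Methods

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### The limiting dynamics

Let $H$ be the space of mean-zero functions in $L^2(0,1)$, and let $K=\{x\in H:|x'|\le1\}$. The set $K$ is compact and convex, and convergence in $K$ is uniform convergence. Zigzags are dense in $K$, and each set $\{n\le k\}$ is closed.

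A *solution* is a continuous curve in $K$ such that

$$\tfrac12\|x(t')-v\|^2-\tfrac12\|x(t)-v\|^2\le\int_t^{t'}\langle x,x-v\rangle\qquad(v\in K,\ t<t'). \tag{7}$$

Let $\mathcal N(x)$ be the normal cone of $K$ at $x$. We use the following standard facts [12, Chapter III].

- Solutions are exactly the locally Lipschitz curves with $\dot x\in x-\mathcal N(x)$ almost everywhere.
- One solution starts from each point of $K$. Its right derivative is the element of least norm in $x-\mathcal N(x)$.
- For two solutions, $e^{-t}\|x(t)-\tilde x(t)\|$ is nonincreasing. We call this property contraction.

**Lemma 1.** *For each $y\in H$ there is a unique solution $x^y$ on $\mathbb R$ with $e^{-t}x^y(t)\to y$ as $t\to-\infty$. It satisfies $\|x^y(t)-x^{\tilde y}(t)\|\le e^t\|y-\tilde y\|$. Every solution on $\mathbb R$ with $\liminf_{t\to-\infty}e^{-t}\|x(t)\|<\infty$ is of this form.*

*Proof.* For Lipschitz $y$, the curve $e^ty$ is a solution as long as it lies in $K$. Contraction and density give the first two claims.

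For the last claim we use an argument of Bruck [13]. Put $y(t)=e^{-t}x(t)$ and fix $t'$. Compare $x$ on $(-\infty,t']$ with the solutions $0$ and $-e^ty(t')$. For $t<t'$ this gives $\|y(t)\|\ge\|y(t')\|$ and $\|y(t)+y(t')\|\ge2\|y(t')\|$. By the parallelogram law,

$$\|y(t)-y(t')\|^2\le2\|y(t)\|^2-2\|y(t')\|^2.$$

The norms are monotone and bounded, so $y(t)$ is Cauchy as $t\to-\infty$. ∎

**Theorem 1.**

*(a) The right derivative of every solution satisfies Eq. (3), and $\frac d{dt}\|x\|^2=2\|\dot x\|^2$. Zigzags evolve by Eq. (5), so $n$ is nonincreasing.*

*(b) The equilibria are $0$ and $\pm z_k$, $k\ge0$. If $x(0)\ne0$, then $x$ equals some $\pm z_k$ after a finite time.*

*(c) If $x(0)$ is close enough to $z_k$, then $x(1)$ has exactly $k$ folds, close to those of $z_k$. For each $\eta>0$ there are an integer $t_\eta$ and a number $\rho_\eta>0$ with the following property. If $\|x(0)\|\ge\eta$, then at one of the times $0,1,\dots,t_\eta$ the solution is a zigzag with all lengths at least $\rho_\eta$.*

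*(d) The extension is nondecreasing. If $E(x(0))\ge\frac12$, then for $t\ge0$*
$$E(x(t))\ge\min\big\{1,\ \tfrac12+e^{t/2}\big(E(x(0))-\tfrac12\big)\big\}.$$

*(e) A zigzag with at most $d-1$ folds is determined within $K$ by the moments $m_i=\int_0^1s^{i-1}x'\,ds$, $1\le i\le d$. Two zigzags with at most two folds and the same $(E,R,S)$ agree up to $s\mapsto1-s$.*

*Proof.* (a) Integration by parts gives

$$\mathcal N(x)=\{-\psi':\ \psi\in H_0^1(0,1),\ \psi x'=|\psi|\text{ a.e.}\}.$$

Such a tension $\psi$ is continuous, so it vanishes outside the open segments. Hence $M(x)$ annihilates $\mathcal N(x)$, and every element of $x-\mathcal N(x)$ has norm at least $\|M(x)x\|$.

Now take $\psi=\pm\frac12(s-a)(b-s)$ on each segment $(a,b)$ of slope $\pm1$, and $\psi=0$ elsewhere. Then $x+\psi'=M(x)x$, which is therefore the element of least norm. This proves Eq. (3) and the energy identity.

On a zigzag, the two segments meeting at a local maximum $s_j$ have velocities $x(s_j)-\ell_j/2$ and $x(s_j)-\ell_{j+1}/2$. Their intersection therefore moves according to $\dot s_j=(\ell_j-\ell_{j+1})/4$. Minima are symmetric. So Eq. (5), with deletions, defines a Lipschitz curve satisfying Eq. (3), and this curve is the solution.

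(b) An equilibrium has the form $x=-\psi'$, with $\psi$ a tension of class $C^1$. On a component $(a,b)$ of $\{\psi\ne0\}$, the function $\psi$ is the parabola above, so $|\psi'|=(b-a)/2$ at both ends. At an interior endpoint, $\psi$ therefore changes sign and begins another component of the same length. Thus $x=0$ or $x=\pm z_k$.

By (c), which uses only this classification, a nonzero solution becomes a zigzag. Its number of folds is then eventually a constant $k$. Since $L_k$ is positive definite, the only solution of Eq. (5) that stays bounded is the equilibrium.

(c) Suppose first that $x(0)$ is a zigzag. Write $o(1)$ for quantities that vanish as $x(0)\to z_k$, and put $\ell_*=1/(k+1)$. By contraction, $x(t)\to z_k$ uniformly for $0\le t\le1$. By the energy identity, $\|\dot x\|=o(1)$ at some time in $[0,\frac12]$. At that time

$$\sum_j\ell_j^3=12\big(\|x\|^2-\|\dot x\|^2\big)=\ell_*^2+o(1),\qquad \sum_j\ell_j=1,\qquad \ell_j\le E(x)=\ell_*+o(1).$$

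So $k+1$ segments have length $\ell_*+o(1)$, and the others have total length $w=o(1)$. Call the former *long*, and keep this name for any segment formed from one by merging.

Since $\dot\ell_j\ge-\frac14$, long segments stay longer than $\ell_*/2$ for a time $\ell_*/2$. Mergers do not increase $w$. Between mergers, $\dot w$ is the sum of $(\ell_{\rm short}-\ell_{\rm long})/4$ over adjacent short and long segments. This is at most $-\ell_*/16$ while $0<w\le\ell_*/4$. Hence $w$ vanishes within a time $o(1)$, and $n(x(1))\le k$.

By density and closedness, the same bound holds for every $x(0)\in K$ near $z_k$. A zigzag near $z_k$ with at most $k$ folds has exactly $k$, close to those of $z_k$.

If $x(0)\ne0$, the energy identity shows that any limit point of $x(1),x(2),\dots$ is a nonzero equilibrium. So $x$ enters one of the neighbourhoods just found at an integer time, as do all solutions starting nearby. Compactness of $K\cap\{\|x\|\ge\eta\}$ gives $t_\eta$ and $\rho_\eta$.

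(d) By density it suffices to treat zigzags. Let $\bar\ell_+$ and $\bar\ell_-$ be the mean lengths of the one or two segments adjacent to the highest and the lowest node. By (a), $\dot E=E-\frac12(\bar\ell_++\bar\ell_-)$ almost everywhere. This is nonnegative because every length is at most $E$.

If there is a fold, the average $\frac12(\bar\ell_++\bar\ell_-)$ gives weight at most $\frac34$ to any one segment. The lengths sum to one, so for $E\ge\frac12$ the average is at most $\frac14+\frac E2$. Hence $\dot E\ge\frac12(E-\frac12)$ until the chain is straight.

(e) Choose a polynomial $p$ of degree at most $d-1$ with the sign of $x'$. If $\tilde x\in K$ has the same moments, then $\int p\,(x'-\tilde x')=0$ with a nonnegative integrand, so $\tilde x=x$. This is the classical uniqueness argument for Markov's moment problem.

Since $R=m_1$ and $S=2m_2-m_1$, only the case of two folds remains. With lengths $\ell_1,\ell_2,\ell_3$ and first slope $\epsilon=\pm1$,

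$$R=\epsilon(1-2\ell_2),\qquad S=2\epsilon\ell_2(\ell_3-\ell_1).$$

So $(R,S)$ leaves at most two candidates, with middle lengths $b\le\frac12$ and $1-b$. If $b<\frac12$, the first has $E<1-b$ and the second has $E\ge1-b$. If $b=\frac12$, they differ by $s\mapsto1-s$. ∎

### Sensitivity of the folds

Call a zigzag solution on $[t_0,T]$ *generic* if segments vanish one at a time and none vanishes at $T$. Almost every initial vector of folds gives a generic solution, by induction on the number of folds. Indeed, the vectors that flow into the intersection of two faces $\{\ell_j=0\}$ form a null set. A single face is met transversally, and the deletion map on it is a submersion. Near a generic solution, the final folds depend smoothly on the initial ones.

Write $\Delta$ for the second difference in the node index. An *adjoint function* is a continuous function $\varphi(t,s)$ that vanishes at $s=0,1$, is affine on each segment, and whose nodal values $\varphi_j=\varphi(t,s_j(t))$ satisfy

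$$\dot\varphi_j=-\tfrac14(\Delta\varphi)_j$$

between deletions. It is determined backward in time by its nodal values at $T$.

For an infinitesimal change of the initial folds, let $\delta_j(t)$ be the displacement of $s_j(t)$, with its sign reversed at local minima. The variation of $x'$ is then the measure with mass $2\delta_j$ at $s_j$.

**Lemma 2.** *Along a generic solution, $e^{-t}\sum_j\varphi_j\delta_j$ is constant.*

*Proof.* Between deletions, Eq. (5) gives $\dot\delta=\delta+\frac14\Delta\delta$ with zero boundary values. The claim follows from the symmetry of $\Delta$.

Suppose two folds $s_j$ and $s_{j+1}$ meet, with adjacent lengths $a$ on the left and $b$ on the right. By symmetry, let $s_j$ be the minimum. The gap closes at speed $(a+b)/4$, so the variation delays the meeting by $4(\delta_j+\delta_{j+1})/(a+b)$. At the meeting, the velocity of $s_{j-1}$ jumps by $-b/4$ and that of $s_{j+2}$ by $a/4$.

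Hence $\delta_{j-1}$ and $\delta_{j+2}$ receive the fractions $b/(a+b)$ and $a/(a+b)$ of $\delta_j+\delta_{j+1}$. At this time $\varphi_j=\varphi_{j+1}=(b\varphi_{j-1}+a\varphi_{j+2})/(a+b)$, so the sum is unchanged. If a neighbouring node is an end of the chain, its share is lost, but $\varphi=0$ there.

When a fold reaches an end of the chain, $\varphi$ vanishes at that fold and no other velocity jumps. ∎

Given adjoint functions $\varphi^1,\dots,\varphi^k$, define

$$D(t,\mathbf s)=\det\big[\varphi^i(t,s^l)\big]_{i,l\le k},\qquad \mathbf s=(s^1\le\dots\le s^k).$$

Let $\ell(t)$ be the greatest segment length at time $t$.

**Lemma 3.** *Suppose $D(T,\cdot)\ge0$ at all ordered tuples of nodes. Then $D\ge0$ at all ordered tuples and all times, and the following hold.*

*(a) For $t<t'$ there is a nondecreasing surjection $\Gamma$ of $[0,1]$, with Lipschitz constant $e^{(t'-t)/2}$, such that*
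$$D(t,\mathbf s)\ge e^{-k(t'-t)/2}D(t',\Gamma s^1,\dots,\Gamma s^k).$$

*(b) Let $I_1<\dots<I_k$ be subintervals of $[0,1]$ of length $\rho$, with gaps at least $\rho$. Suppose $D(t',\cdot)\ge D_*$ on their product, and $\ell\le\rho/10$ on $[t_0,t']$. Then, on the product of their middle halves,*
$$D(t_0,\cdot)\ge cD_*\exp\Big(-\frac C\rho\int_{t_0}^{t'}\ell\,dt\Big),$$
*where $c$ and $C$ depend only on $k$.*

*Proof.* Let $\partial$ denote the derivative in reversed time. For $J=(j_1<\dots<j_k)$, let $D_J$ be the value of $D$ at those folds. Between deletions,

$$\partial D_J=\tfrac14\sum_l\Delta_lD_J, \tag{8}$$

where $\Delta_l$ acts on $j_l$. Terms with a repeated index or an end node vanish. The off-diagonal coefficients are nonnegative, and the diagonal coefficient is $-k/2$. So nonnegativity is preserved, and $\partial D_J\ge-\frac k2D_J$.

At any ordered tuple, $D$ is a nonnegative combination of the $D_J$. Indeed, a variable alone in its segment gives a convex combination over the two endpoints. Two variables in one segment give a nonnegative multiple of the value at its endpoints, and three give zero. In particular, nonnegativity passes to the nodes that appear when a deletion is crossed backward.

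(a) The coefficients of this combination depend only on the relative positions of the variables within their segments. Let $\Gamma$ be the forward flow that keeps these relative positions fixed between deletions. The inequality for $D$ follows. The Lipschitz bound follows from $\dot\ell_j\le\ell_j/2$.

(b) For each $l$, choose a fold within $\rho/10$ of the midpoint of $I_l$ at time $t'$, and follow it backward. Let $\beta^l$ be the tent function on $I_l$ with peak $1$ at this fold. While the peak is within $\rho/4$ of the midpoint, the slopes have size at most $4/\rho$. We claim that the nodal values satisfy

$$\partial\beta^l_j\le\tfrac14(\Delta\beta^l)_j+\frac{2\ell}\rho\beta^l_j .$$

At the peak, the left side is zero and $\Delta\beta^l\ge-8\ell/\rho$. At any other fold the tent is convex on $[s_{j-1},s_{j+1}]$, so the motion $\partial s_j=\frac14(\Delta s)_j$ contributes at most $\frac14(\Delta\beta^l)_j$. The peak has speed at most $\ell/4$, and its motion contributes at most $(\ell/\rho)\beta_j^l$. This proves the claim.

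It follows that

$$\Theta(t,\mathbf s)=D_*\exp\Big(-\frac{2k}\rho\int_t^{t'}\ell\Big)\prod_l\beta^l(t,s^l)$$

is a subsolution of Eq. (8). It vanishes at tuples with a repeated index or an end node. So the inequality $D\ge\Theta$ at nodes is preserved between deletions.

This inequality extends to all ordered tuples. On the support of $\Theta$ the variables lie in different segments, where $D$ is affine and $\Theta$ is convex in each variable. It therefore also persists across deletions.

When a peak reaches distance $\rho/4$ from its midpoint, replace it by a fold within $\rho/10$. The new tent is at most three times the old one, so we divide $\Theta$ by $3$ and continue. By the speed bound, there are at most $2k\rho^{-1}\int\ell$ replacements. Each tent is at least $\frac13$ on the middle half of its interval, which completes the proof. ∎

### Fold statistics

Put $g_i(s)=\sin(\pi s)(1-\cos\pi s)^{i-1}$, and define $v_i\in H$ by $v_i'=g_i$. Then $v_1,\dots,v_k$ span the same space as $e_1,\dots,e_k$.

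At ordered points, every minor of $[g_i(s^l)]$ is nonnegative, since it is a nonnegative multiple of a generalized Vandermonde determinant. The full $k\times k$ determinant is at least $c\rho^C$ when the points are $\rho$-separated from one another and from $0$ and $1$.

Fix $y\in H$. For $\alpha\in\mathbb R^k$ write $y_\alpha=y+\sum_i\alpha_iv_i$ and $x_\alpha=x^{y_\alpha}$. Put $\Lambda=1+\|y\|$.

**Lemma 4.** *For each $k\ge1$ there are $\eta_k>0$ and $p_k<\infty$ such that, for $0\le u\le T$ and every $\eta>0$,*

$$\mathrm{vol}\{\alpha\in[-2,2]^k:\|x_\alpha(u)\|<\eta_k\}\le C\Lambda^{k/2}e^{-ku/2}, \tag{9}$$

$$\mathrm{vol}\{\alpha\in[-2,2]^k:\|x_\alpha(u)\|>\eta,\ n(x_\alpha(T))\ge k\}\le C_\eta(\Lambda e^u)^{p_k}e^{-kT/2}. \tag{10}$$

*The constants do not depend on $y$, $u$ or $T$.*

*Proof.* **Step 1: approximation by zigzags.** Choose, in this order, a Lipschitz $\hat y$ close to $y$, a very negative $t_0$, and a partition of $[0,1]$ into cells of length $h\ll e^{t_0}$. We require $e^{t_0}|\hat y_\alpha'|\le\frac12$ for $\alpha\in[-3,3]^k$.

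On each cell $Q$, replace $e^{t_0}\hat y_\alpha$ by a rising segment followed by a falling one, with the same total increment. Subtract the mean. The minima do not depend on $\alpha$, and the maximum $s_Q$ in $Q$ satisfies

$$\frac{\partial s_Q}{\partial\alpha_m}=\frac{e^{t_0}}2\int_Qg_m .$$

Shift all folds by an arbitrarily small fixed vector. By Fubini's theorem, we can choose it so that the solution started from this zigzag at $t_0$ is generic for almost every $\alpha$, at each of the finitely many terminal times used below.

By contraction, these solutions converge to $x_\alpha$ as the approximation is refined, and their norms are at most $C\Lambda e^t$. The conditions in Eqs. (9) and (10) are open. By Fatou's lemma, it suffices to prove both bounds for sufficiently fine approximations, which we again call $x_\alpha$. For these,

$$\ell(t)\le\big(12\|x_\alpha(t)\|^2\big)^{1/3}\le C(\Lambda e^t)^{2/3}. \tag{11}$$

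**Step 2: the Jacobian.** For a terminal time $T'$, define $\Phi_i(\alpha)=\int g_i\,x_\alpha'(T')\,ds$ for $i\le k$. The map $\Phi$ is Lipschitz, and $|\Phi|\le C$. Let $\varphi^i$ be the adjoint function that agrees with $g_i$ at the nodes at time $T'$. By Lemma 2,

$$\frac{\partial\Phi_i}{\partial\alpha_m}=e^{T'}\sum_Q\varphi^i(t_0,s_Q)\int_Qg_m .$$

Apply Lemma 3 to each subfamily of the $\varphi^i$. The Cauchy–Binet formula then shows that every minor of $\nabla\Phi$ is nonnegative almost everywhere.

By the Piola identity, each minor is the divergence of a field whose components are an entry of $\Phi$ times minors of one lower order, up to sign. Testing with a cutoff bounds its integral over a cube by the integrals of those lower minors over a slightly larger cube. Induction on the order gives

$$\int_{[-2,2]^k}\det\nabla\Phi\,d\alpha\le C. \tag{12}$$

Whenever Lemma 3(b) applies and $h\ll\rho$, the Cauchy–Binet formula also gives

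$$\det\nabla\Phi\ge c\rho^Ce^{kT'}D_*\exp\Big(-\frac C\rho\int_{t_0}^{t'}\ell\Big). \tag{13}$$

The constants in Eqs. (12) and (13) depend only on $k$.

**Step 3: proof of Eq. (9).** Take $T'=t'=u$ and $\rho=1/(2k+1)$. Let the intervals $I_l$ be separated by $\rho$ from one another and from the ends.

Suppose $\|x_\alpha(u)\|<\eta_k$. The norm is nondecreasing, so Eq. (11) gives

$$\ell\le C\eta_k^{2/3}\ \text{ on }[t_0,u],\qquad\int_{t_0}^u\ell\le C+C\eta_k^{2/3}(u+\log\Lambda).$$

For small $\eta_k$, Lemma 3(b) applies with $D_*=c$, and Eq. (13) gives $\det\nabla\Phi\ge c\Lambda^{-k/2}e^{ku/2}$. Equation (12) now yields Eq. (9).

**Step 4: proof of Eq. (10).** We take $p_k\ge k/2$, so we may assume $T\ge u+2t_\eta$. Let $\alpha$ belong to the set in Eq. (10). By Theorem 1(c), all lengths are at least $\rho_\eta$ at some time $u'\in[u,u+t_\eta]$, and again at some $T'\in\{T-t_\eta,\dots,T\}$. We treat each value of $T'$ separately.

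At least $k$ folds are present at $T'$, so $\max D(T',\cdot)\ge c_\eta$. By Lemma 3(a),

$$\max D(u',\cdot)\ge c_\eta e^{-k(T'-u')/2}.$$

This maximum is attained at $k$ distinct folds. In each variable, $D(u',\cdot)$ has Lipschitz constant at most $2\rho_\eta^{-1}\max D(u',\cdot)$. So it is at least half its maximum on the product of the intervals of radius $\rho_\eta/(4k)$ about these folds.

Pull these intervals back by $\Gamma$ to a time $t'<u'$. By Lemma 3(a), we obtain intervals of length $\rho$, with gaps at least $\rho$, on whose product $D(t',\cdot)\ge D_*$. Here

$$\rho=c_\eta e^{-(u-t')/2},\qquad D_*=c_\eta e^{-k(T-t')/2}.$$

As $t'$ decreases, the bound in Eq. (11) decays faster than $\rho$. Choose $e^{t'}=c'_\eta\Lambda^{-4}e^{-3u}$ with $c'_\eta$ small. Then $\ell\le\rho/10$ on $[t_0,t']$, and $\int_{t_0}^{t'}\ell\le C\rho$. Equation (13) gives

$$\det\nabla\Phi\ge c_\eta(\Lambda e^u)^{-p_k}e^{kT/2},$$

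with $p_k$ independent of $\eta$. Equation (12) completes the proof. ∎

**Theorem 2.** *Let $\theta\in[0,\infty)$ and $x=x^{Y_\theta}$. For each $k\ge1$ there are $c,C>0$, depending only on $k,\theta,\sigma$, such that for all $t\ge1$*

$$ce^{-kt/2}\le\mathbb P\big(n(x(t))=k\big)\le\mathbb P\big(n(x(t))\ge k\big)\le Ce^{-kt/2}.$$

*In particular, $x$ almost surely reaches $\pm z_0$ in finite time.*

*Proof.* **Upper bound.** Since $n$ is nonincreasing, we may take $t=T$ to be an integer. Choose an integer $m\ge2(p_k+k+1)$ and put $\eta=\eta_m/2$. Fix $y$, and consider the set of $\alpha\in[-1,1]^m$ with $n(x_\alpha(T))\ge k$. Split it into parts $\mathcal E_u$, $0\le u\le T$, according to the first nonnegative integer $u$ with $\|x_\alpha(u)\|>\eta$.

The remainder, where $\|x_\alpha(T)\|\le\eta$, has volume at most $C\Lambda^{m/2}e^{-mT/2}$ by Eq. (9).

Write $\alpha=(\alpha',\alpha'')\in\mathbb R^k\times\mathbb R^{m-k}$. By Eq. (10), each slice of $\mathcal E_u$ at fixed $\alpha''$ has volume at most $C(\Lambda e^u)^{p_k}e^{-kT/2}$.

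Suppose $u\ge1$ and the slice is nonempty. By Lemma 1, $\|x_\alpha(u-1)\|<\eta_m$ for all $\alpha'$ in some ball of radius $ce^{-u}$ inside $[-2,2]^k$. By Eq. (9) and Fubini's theorem, such $\alpha''$ form a set of volume at most $C\Lambda^{m/2}e^{ku-mu/2}$. Our choice of $m$ makes the sum over $u$ converge, so

$$\mathrm{vol}\{\alpha\in[-1,1]^m:n(x_\alpha(T))\ge k\}\le C(1+\|y\|)^Ce^{-kT/2}. \tag{14}$$

Now write $Y_\theta=Y^\perp+\sum_{i\le m}\alpha_iv_i$, where $Y^\perp$ contains the modes $j>m$. The vector $\alpha$ is a nondegenerate Gaussian independent of $Y^\perp$. Tile $\mathbb R^m$ by translates of $[-1,1]^m$, and apply Eq. (14) to each. The Gaussian density makes the sum converge, and $\|Y^\perp\|$ has moments of all orders. This gives the upper bound.

**Lower bound.** For small $b\in\mathbb R^k$, let $z(b)$ be $z_k$ with its folds displaced by $b$. The map $b\mapsto z(b)\in H$ is $C^1$ with injective derivative, hence bi-Lipschitz near $0$.

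Since $x^{z(b)}(0)=z(b)$, Lemma 1 and Theorem 1(c) show that $x^y(1)=z(\mathcal B(y))$ for all $y\in H$ near $z_k$. The map $\mathcal B$ is Lipschitz, and $\mathcal B(z(b))=e^{L_k}b$.

Fix a small $\varepsilon_0$, and let $P_J$ be the projection onto the span of $e_1,\dots,e_J$. Take $J$ large and $\varepsilon$ small. For every $\|y\|\le\varepsilon$, the map

$$b\mapsto\mathcal B\big(y+P_Jz(b)\big),\qquad|b|\le\varepsilon_0,$$

then has a uniformly bounded Lipschitz constant and lies within $\varepsilon_0/2$ of $e^{L_k}b$. Because $|e^{L_k}b|\ge|b|$, the Brouwer degree shows that its image contains the ball $O=\{|b|<\varepsilon_0/2\}$.

The set $e^{-(t-1)L_k}O\subset O$ has volume $ce^{-kt/2}$, since $L_k$ has trace $k/2$. A solution whose displacement lies in this set at time $1$ still has $k$ folds at time $t$. So, for each $\|y\|\le\varepsilon$, the seed $y+P_Jz(b)$ gives exactly $k$ folds at time $t$ for a set of $b$ of volume at least $ce^{-kt/2}$.

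Comparing Gaussian densities in the first $J$ modes gives

$$\mathbb P(Y_\theta\in\mathcal E)\ge c\,\mathbb P\big(Y_\theta+P_Jz(b)\in\mathcal E,\ \|Y_\theta\|\le\varepsilon\big)$$

for every Borel set $\mathcal E$, uniformly in $b$. Take $\mathcal E=\{y:n(x^y(t))=k\}$, integrate over $b$, and use $\mathbb P(\|Y_\theta\|\le\varepsilon)>0$. ∎

### Derivation from the microscopic model

**Theorem 3.** *Under Assumption 1 and Eq. (2), $X^N$ converges in law to $(x^{Y_\theta},0,0)$ in $C(\mathbb R;L^2((0,1);\mathbb R^3))$, with the topology of locally uniform convergence. For $a\in(\frac12,1)$, the first time at which the first component of $X^N$ has extension at least $a$ converges in law to $\tau_a$.*

*Proof.* Put $\nu=1/\mathrm{Wi}$ and $T_N=\frac12\log N$. Then $\nu\to0$, and $\kappa$ is a constant times $\nu N^2$. We write $r(t)$ in the original time and $X^N(t)$ in the shifted time.

**Step 1: a priori bounds.** Since $\int_0^1e^U=\infty$, the cutoffs

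$$\prod_i\Big(1-\frac1m\int_{1/2}^{\max(|q_i|,1/2)}e^{U}\Big)_+$$

have compact support, and they tend to $1$ with vanishing Dirichlet energy as $m\to\infty$. So the stationary chain without flow never reaches $|q_i|=1$ [14, Section 1.6]. The flow term is bounded, and Girsanov's theorem gives the same for Eq. (1).

Let $\tilde r$ be the chain without flow, with the same initial state and noise as $r$. Convexity gives $\frac d{dt}|r-\tilde r|\le|r-\tilde r|+|\tilde r|$, and $\mathbb E|\tilde r|^2\le CN^2$. Hence

$$\mathbb E|r(t)|^2\le CN^2e^{2t},\qquad \mathrm{Ent}(t)=\frac1{4\kappa}\mathbb E\int_0^t|Ar|^2\le\frac{Ce^{2t}}\nu . \tag{15}$$

Here $\mathrm{Ent}(t)$ is the relative entropy of the path of $r$ with respect to that of $\tilde r$ on $[0,t]$. The first bound says that $\mathbb E\|X^N(t)\|^2\le Ce^{2t}$ for $t\ge-T_N$.

**Step 2: limit points are solutions.** Let $v:(0,1)\to\mathbb R^3$ have mean zero and Lipschitz constant less than $1$. Let $v_N$ be its average over cells of length $1/N$. Convexity gives $\nabla U(q)\cdot(\tilde q-q)\le U(\tilde q)-U(0)$. So Itô's formula and summation by parts yield

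$$\tfrac12\|X^N-v_N\|^2\Big|_t^{t'}\le\int_t^{t'}\langle AX^N,X^N-v_N\rangle+C_v\nu(t'-t)+\mathcal M_{t'}-\mathcal M_t. \tag{16}$$

The bracket of the martingale $\mathcal M$ grows at rate $O(\nu/N)$.

Each $X^N(t)$ lies within $O(1/N)$ of the compact set of mean-zero $1$-Lipschitz maps. Applying Eq. (16) to a finite net of functions $v$ gives equicontinuity in probability, and hence tightness.

For the last two components, the flow and the radial springs both decrease the squared norm. So Itô's formula gives

$$\mathbb E\|X^N_\perp(t')\|^2\le Ce^{2t}+C\nu(t'-t).$$

These components vanish on letting $N\to\infty$ and then $t\to-\infty$. Every limit point is therefore of the form $(x,0,0)$, where $x$ satisfies Eq. (7) and $\mathbb E\|x(t)\|^2\le Ce^{2t}$. By Fatou's lemma and Lemma 1, $x=x^Y$ for a random $Y\in H$. It remains to identify its law.

**Step 3: the equation for one mode.** Fix $j$, and put $f_i=e_j((i-\frac12)/N)$ and $\gamma_i=f_{i+1}-f_i=O(1/N)$. With a superscript $1$ denoting the first component, define

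$$a_j(t)=e^{-t}N^{-3/2}\sum_if_ir_i^1(t).$$

The vector $(f_i)$ is an eigenvector of the discrete Neumann Laplacian. Therefore

$$da_j=-\lambda a_j\,dt+\kappa e^{-t}N^{-3/2}G\,dt+d\mathcal M,\qquad G=\sum_i\gamma_i\Big(\frac{q_i^1}{\sigma^2}-F_i^1\Big). \tag{17}$$

Here $\lambda=4\kappa\sigma^{-2}\sin^2(j\pi/2N)$, so $\lambda T_N\to\theta j^2$. This martingale has total variance $O(\nu)$.

Put $\varepsilon(t)=e^tN^{-1/2}$. We claim that, for any interval $I\subset[t,t+1]$ and any continuous deterministic weight $|w|\le1$,

$$\kappa e^{-t}N^{-3/2}\,\mathbb E\Big|\int_IwG\Big|\le C\min\Big\{\frac{\varepsilon(t)}{\sqrt\nu},\ \varepsilon(t)+\frac\nu{\varepsilon(t)}\Big\}. \tag{18}$$

For the second bound, Itô's formula for $|r|^2$ and Eq. (15) give

$$\frac\nu N\,\mathbb E\int_t^{t+1}\sum_iF_i\cdot q_i\le C\big(\varepsilon(t)^2+\nu\big).$$

Now use $|F_i|\le2F_i\cdot q_i+C$ and $|G|\le CN^{-1}\sum_i(1+|F_i|)$. The prefactor in Eq. (18) is a constant times $\nu/\varepsilon(t)$, so the second bound follows.

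For the first bound, introduce the Stein kernel

$$\omega(q)=e^{U(q)}\int_{|q|}^1\rho\,e^{-U(\rho)}d\rho\in[0,\tfrac12].$$

It satisfies $\nabla(\omega e^{-U})=-qe^{-U}$, so its equilibrium mean is $\sigma^2$. Let $Z$ be the vector field on centred configurations with increments

$$Z_{i+1}-Z_i=\gamma_i\big(1-\omega(q_i)/\sigma^2\big)\,(1,0,0).$$

Then $G$ is the divergence of $Z$ with respect to $\mu$.

Under $\mu$, each $Z_i$ is a sum of $N-1$ independent centred terms of size $O(1/N)$. Hoeffding's inequality gives $\int e^{cN|Z_i|^2}d\mu\le2$. The entropy inequality and Eq. (15) then give $\mathbb E|Z(r(t))|^2\le Ce^{2t}/\nu$.

For smooth compactly supported $\phi$, integration by parts gives

$$\int\big(\pm\sqrt\kappa\,wG-|Z|^2\big)\phi^2\,d\mu\le\kappa\int|\nabla\phi|^2d\mu .$$

So the Feynman–Kac evolution with this potential, killed outside any relatively compact subdomain, is a contraction in $L^2(\mu)$. Exhausting the domain, we obtain

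$$\mathbb E\exp\int_I\big(\pm\sqrt\kappa\,wG-|Z|^2\big)(\tilde r)\le1 .$$

The entropy inequality on path space now gives, for the chain $r$,

$$\sqrt\kappa\,\mathbb E\Big|\int_IwG\Big|\le\mathbb E\int_I|Z|^2+\mathrm{Ent}(t+1)+\log2\le\frac{Ce^{2t}}\nu .$$

This is the first bound in Eq. (18).

**Step 4: identification of the seed.** Fix $t\le0$. Solve Eq. (17) on $[0,T_N+t]$ by variation of constants, and divide this interval into unit windows. Use the first bound in Eq. (18) where $\varepsilon\le\nu^{3/4}$, and the second elsewhere. The resulting sums are geometric, so

$$\mathbb E\big|a_j(T_N+t)-e^{-\lambda(T_N+t)}a_j(0)\big|\le C\big(e^t+\nu^{1/4}\big).$$

By the central limit theorem, the $a_j(0)$ converge jointly to $\sigma\xi_j/(j\pi)$. Along a jointly convergent subsequence, $a_j(T_N+t)$ converges to $e^{-t}\langle x(t),e_j\rangle$. Letting $N\to\infty$ and then $t\to-\infty$ gives $\langle Y,e_j\rangle=\sigma e^{-\theta j^2}\xi_j/(j\pi)$. Thus $Y$ has the law of $Y_\theta$.

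**Step 5: unfolding times.** An extension of at least $a$ forces $\|X^N\|\ge c$. Apply Eq. (16) with $v=0$, followed by the inequalities of Gronwall and Doob. For large $N$, the probability that $\|X^N\|\ge c$ somewhere in $[t,t+1]$ is at most $C(e^{2t}+1/N)$. Summing over $O(\log N)$ windows, the level $a$ is reached before time $-m$ with probability at most $Ce^{-2m}+o(1)$.

On compact time intervals the extensions converge uniformly. By Theorem 2, $\tau_a$ is almost surely finite. By Theorem 1(d), the limiting extension exceeds $a$ immediately after $\tau_a$. The hitting times therefore converge in law. ∎
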